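# Stability of PCA in a Hilbert space by a residual argument

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the main results of Giulini (2017). These are perturbation bounds for the leading spectral projectors and for Lipschitz functions of a compact nonnegative operator, together with the resulting deviation bounds for robust principal component analysis. The proof tests the perturbation on one vector at a time. It needs no structure theory for pairs of projections and no auxiliary operator.

Each inequality is recovered with the same or a smaller constant. In the operator norm bound for Lipschitz functions, the sum of the squares of all discarded eigenvalues is replaced by its first term.

**MSC 2010 subject classifications:** 62H25, 62G35, 47A55.

**Keywords and phrases:** Principal component analysis, spectral projectors, Lipschitz functional calculus, residual bounds, robust estimation.

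## Contents

1. Introduction
2. Perturbation of nonnegative self-adjoint operators
3. Statistical consequences for principal component analysis

## 1. Introduction

Principal component analysis (PCA) represents a random vector $X$ of a separable real Hilbert space $\mathcal H$ by its projection on the leading eigenvectors of the Gram operator $G=\mathbb E(\langle\,\cdot\,,X\rangle X)$, or of its centered version. Since $G$ has to be estimated, the representation varies with the sample, and bounds on this variation involve the inverse of a spectral gap. Giulini [6] proposed to replace the projector by $f(G)$, where $f$ is a Lipschitz cut-off, so that no gap is needed.

Her main results compare two compact nonnegative operators $A$ and $B$, first through their spectral projectors [6, Proposition 2.1] and then through $f(A)$ and $f(B)$ [6, Proposition 2.2]. Applied to the estimator of [7], they give deviation bounds for PCA [6, Corollary 3.1]. We prove these three statements, under the same numbers.

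In [6], the projector bounds rest on a description of the relative position of two projections $P$ and $Q$, derived from the eigenvectors of $P+Q$ in Lemmas A.1–A.4. The bound on the operator norm of $f(A)-f(B)$ passes through a third operator, which has the eigenvalues of $A$ and the eigenvectors of $B$. It is compared with $B$ by an eigenvalue perturbation theorem, and with $A$ by two Hilbert–Schmidt estimates.

Our goal is to remove these steps. For projectors, the only geometric fact we need is that $P-Q$ splits into two pieces with orthogonal ranges and equal Hilbert–Schmidt norms. For an $L$-Lipschitz function $f$, we use the inequality

$$\|(f(A)-f(B))u\|\le L\big(\|(A-B)u\|+2\|Au-cu\|\big),\qquad u\in\mathcal H,\ c\ge 0, \tag{1.1}$$

whose proof takes two lines. The residual $Au-cu$ can be made zero on each leading eigenvector of $A$, and small on their whole orthogonal complement. One application of the Cauchy–Schwarz inequality then bounds the operator norm.

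Several ingredients are classical. The splitting of $P-Q$ underlies the formula for the aperture of two subspaces [1, 8]. Bounding an angle by a residual divided by a gap is the method of Davis and Kahan [5], whose $\sin\theta$ theorem also gives an operator norm bound without the factor $\sqrt r$ found below. We use the elementary form of this method that appears in [6, eq. (2.3)]. Yu, Wang and Samworth [10] prove closely related bounds for matrices, using the inequalities of Weyl and of Hoffman and Wielandt.

The inequality $\|f(A)-f(B)\|_{\mathtt{HS}}\le L\|A-B\|_{\mathtt{HS}}$ is due to Birman and Solomyak (see [4], and also [9]). Its proof by Parseval's identity in [6] and [3, Proposition 2.4] amounts to the case $Au=cu$ of (1.1). Cutting the spectrum at a free index $r$ is also taken from [6]. What we add is the use of approximate eigenvectors, which treats the whole tail of the spectrum at once. Aleksandrov and Peller [2] have operator norm bounds of a better order for small perturbations. These rely on much deeper methods and are stated with unspecified constants.

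Section 2 proves the perturbation bounds, starting from the spectral theorem for compact operators. Section 3 derives the statistical bounds. There, as in [6], the estimator of $G$ and its accuracy are taken from [7].

## 2. Perturbation of nonnegative self-adjoint operators

Throughout this section, $A$ and $B$ are compact nonnegative self-adjoint operators on $\mathcal H$. We fix orthonormal bases $(p_i)$ and $(q_j)$ with

$$Ap_i=\lambda_ip_i,\quad \lambda_1\ge\lambda_2\ge\cdots,\qquad\qquad Bq_j=\mu_jq_j,\quad \mu_1\ge\mu_2\ge\cdots.$$

(If an operator has infinite rank and a nontrivial kernel, the basis vectors in the kernel are given indices larger than every integer.) We write $\|\cdot\|_\infty$ and $\|\cdot\|_{\mathtt{HS}}$ for the operator and Hilbert–Schmidt norms, $\mathbb N=\{0,1,\dots\}$, and

$$\rho=\|A-B\|_\infty,\qquad \mathbf{Tr}_{r+1}(A^2)=\sum_{i>r}\lambda_i^2,\qquad \mathbf{Tr}_{r+1}(B^2)=\sum_{j>r}\mu_j^2.$$

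For $r\ge1$, let $\Pi_r(A)$ and $\Pi_r(B)$ be the orthogonal projectors on $\mathbf{span}\{p_1,\dots,p_r\}$ and $\mathbf{span}\{q_1,\dots,q_r\}$. The two gaps of [6] are

$$\gamma_r=\max\{\lambda_r-\mu_{r+1},\ \mu_r-\lambda_{r+1}\},\qquad \widetilde\gamma_r=\max\big\{0,\ \min\{\lambda_r-\mu_{r+1},\ \mu_r-\lambda_{r+1}\}\big\}.$$

As a maximum is at least an average,

$$2\gamma_r\ge(\lambda_r-\lambda_{r+1})+(\mu_r-\mu_{r+1})\ge\max\{\lambda_r-\lambda_{r+1},\ \mu_r-\mu_{r+1}\}\ge0. \tag{2.1}$$

A quotient with zero denominator is read as $+\infty$.

**Proposition 2.1.** *Let $r\ge1$, $P=\Pi_r(A)$ and $Q=\Pi_r(B)$. Then*

$$\|P-Q\|_\infty\le\frac{\|P-Q\|_{\mathtt{HS}}}{\sqrt2}\le\min\left\{\frac{\sqrt r\,\rho}{\gamma_r},\ \frac{\|A-B\|_{\mathtt{HS}}}{\sqrt{\gamma_r^2+\widetilde\gamma_r^2}}\right\}. \tag{2.2}$$

*Since $\gamma_r\ge\widetilde\gamma_r\ge0$, this contains the four inequalities of* [6, Proposition 2.1]*:*

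$$\|P-Q\|_\infty\le\frac{\sqrt r\,\rho}{\gamma_r},\qquad \|P-Q\|_{\mathtt{HS}}\le\min\left\{\frac{\sqrt{2r}\,\rho}{\gamma_r},\ \frac{\sqrt2\,\|A-B\|_{\mathtt{HS}}}{\gamma_r},\ \frac{\|A-B\|_{\mathtt{HS}}}{\widetilde\gamma_r}\right\}.$$

*Proof.* Put $P'=I-P$ and $Q'=I-Q$, so that $P-Q=Q'P-QP'$. The two terms have the same Hilbert–Schmidt norm $s$, because $\sum_i\|Qp_i\|^2=r$ gives

$$s^2:=\sum_{i\le r}\|Q'p_i\|^2=r-\sum_{i\le r}\|Qp_i\|^2=\sum_{i>r}\|Qp_i\|^2.$$

Their ranges are orthogonal. Hence $\|P-Q\|_{\mathtt{HS}}^2=2s^2$ and, for any $u\in\mathcal H$,

$$\|(P-Q)u\|^2=\|Q'Pu\|^2+\|QP'u\|^2\le s^2\|Pu\|^2+s^2\|P'u\|^2=s^2\|u\|^2.$$

It remains to bound $s$. The statement is symmetric in $A$ and $B$, so we may assume that $\gamma_r=\lambda_r-\mu_{r+1}$. In Parseval's identity, keep the terms $j>r$ when $i\le r$, and the terms $j\le r$ when $i>r$:

$$\|(A-B)p_i\|^2=\sum_j(\lambda_i-\mu_j)^2\langle p_i,q_j\rangle^2\ge\begin{cases}\gamma_r^2\,\|Q'p_i\|^2,& i\le r,\\[2pt] \widetilde\gamma_r^2\,\|Qp_i\|^2,& i>r.\end{cases}$$

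Summing over $i\le r$ gives $\gamma_r^2s^2\le r\rho^2$. Summing over all $i$ gives $(\gamma_r^2+\widetilde\gamma_r^2)s^2\le\|A-B\|_{\mathtt{HS}}^2$. □

**Proposition 2.2.** *Let $f:\mathbb R_+\to\mathbb R$ be $L$-Lipschitz, and define $f(A)$ and $f(B)$ by $f(A)p_i=f(\lambda_i)p_i$ and $f(B)q_j=f(\mu_j)q_j$. For every $r\in\mathbb N$,*

$$\|f(A)-f(B)\|_\infty\le L\sqrt{r\rho^2+(\rho+\lambda_{r+1})^2}\le L\Big(\rho+\sqrt{r\rho^2+\lambda_{r+1}^2}\Big), \tag{2.3}$$

$$\|f(A)-f(B)\|_{\mathtt{HS}}\le L\|A-B\|_{\mathtt{HS}}\le L\sqrt{2r\rho^2+\mathbf{Tr}_{r+1}(A^2)+\mathbf{Tr}_{r+1}(B^2)}. \tag{2.4}$$

*Moreover, for any $t\ge0$, whenever the traces on the right are finite,*

$$\begin{aligned}\inf_{r\in\mathbb N}\big(rt^2+\mathbf{Tr}_{r+1}(A^2)\big)&\le t\,\mathbf{Tr}(A),\\ \inf_{r\in\mathbb N}\big(rt^2+\mathbf{Tr}_{r+1}(A^2)+\mathbf{Tr}_{r+1}(B^2)\big)&\le t\,\big(\mathbf{Tr}(A)+\mathbf{Tr}(B)\big).\end{aligned} \tag{2.5}$$

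*Remark* 2.1. Take $t=2\rho$ in the first line of (2.5) and $t=\sqrt2\rho$ in the second. Using $\lambda_{r+1}^2\le\mathbf{Tr}_{r+1}(A^2)$ and $x+y\le\sqrt{2(x^2+y^2)}$, we obtain

$$\|f(A)-f(B)\|_\infty\le L\Big(\rho+\inf_{r\in\mathbb N}\sqrt{8r\rho^2+2\,\mathbf{Tr}_{r+1}(A^2)}\Big)\le L\Big(\rho+2\sqrt{\rho\,\mathbf{Tr}(A)}\Big)$$

and

$$\begin{aligned}\|f(A)-f(B)\|_{\mathtt{HS}}\le L\|A-B\|_{\mathtt{HS}}&\le L\inf_{r\in\mathbb N}\sqrt{2r\rho^2+\mathbf{Tr}_{r+1}(A^2)+\mathbf{Tr}_{r+1}(B^2)}\\&\le 2^{1/2}L\rho^{1/2}\big(\mathbf{Tr}(A)^2+\mathbf{Tr}(B)^2\big)^{1/4}.\end{aligned}$$

These are the two chains of [6, Proposition 2.2], where the last constants are $2\sqrt2$ and $2^{3/4}$ instead of $2$ and $2^{1/2}$. Using (2.3) directly with $t=\rho$ gives the better bound $L\big(\rho+\sqrt{\rho\,\mathbf{Tr}(A)}\big)$. Note also that (2.3) is finite even when neither operator is Hilbert–Schmidt.

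*Proof.* Put $D=f(A)-f(B)$. We first prove (1.1). Adding a constant to $f$ does not change $D$, so we may assume that $f(c)=0$. Then $|f(x)|\le L|x-c|$, and Parseval's identity in the bases $(p_i)$ and $(q_j)$ gives

$$\|Du\|\le\|f(A)u\|+\|f(B)u\|\le L\|Au-cu\|+L\|Bu-cu\|\le L\big(\|(A-B)u\|+2\|Au-cu\|\big).$$

Apply this to $p_i$ with $c=\lambda_i$. Apply it also to any $v$ orthogonal to $p_1,\dots,p_r$ with $c=\lambda_{r+1}/2$, noting that $\|Av-cv\|\le c\|v\|$ because $0\le\lambda_i\le 2c$ for $i>r$. We get

$$\|Dp_i\|\le L\|(A-B)p_i\|\le L\rho,\qquad\qquad\|Dv\|\le L(\rho+\lambda_{r+1})\|v\|. \tag{2.6}$$

A unit vector can be written $u=\sum_{i\le r}x_ip_i+v$, with such a $v$ and $\sum_{i\le r}x_i^2+\|v\|^2=1$. By the Cauchy–Schwarz inequality,

$$\|Du\|\le L\Big(\rho\sum_{i\le r}|x_i|+(\rho+\lambda_{r+1})\|v\|\Big)\le L\sqrt{r\rho^2+(\rho+\lambda_{r+1})^2}.$$

This proves (2.3), whose second inequality is the triangle inequality in $\mathbb R^2$.

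For the first inequality of (2.4), square the first inequality of (2.6) and sum over $i$. The second comes from $A-B\le A$ and $B-A\le B$, by Weyl's monotonicity argument, which we recall. Let $\nu_1\ge\nu_2\ge\cdots$ be the positive eigenvalues of $A-B$. The span of the first $i$ corresponding eigenvectors contains a unit vector $u$ orthogonal to $p_1,\dots,p_{i-1}$, so that

$$\nu_i\le\langle(A-B)u,u\rangle\le\langle Au,u\rangle\le\lambda_i.$$

Since also $\nu_i\le\rho$, we have $\sum_i\nu_i^2\le r\rho^2+\mathbf{Tr}_{r+1}(A^2)$. Exchanging $A$ and $B$ bounds the contribution of the negative eigenvalues, and adding the two bounds gives (2.4).

Finally, (2.5) is clear for $t=0$. If $t>0$, if $(a_i)$ decreases to zero and if $r$ is the number of its terms larger than $t$, then

$$rt^2+\sum_{i>r}a_i^2=\sum_i\min\{a_i,t\}^2\le t\sum_ia_i.$$

The choices $a_i=\lambda_i$ and $a_i=\lambda_i+\mu_i$ give the two lines of (2.5). □

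## 3. Statistical consequences for principal component analysis

Let $X_1,\dots,X_n$ be independent copies of $X$. We recall the guarantee for the estimator of [7, Proposition 3.4 and Lemma 7.7], in the form in which [6, Proposition 3.1] quotes it.

**Proposition 3.1** (Giulini [7])**.** *Suppose that $\mathbb E(\|X\|^2)\le T$ and that $\mathbb E(\langle u,X\rangle^4)\le\kappa\,\mathbb E(\langle u,X\rangle^2)^2$ for all $u\in\mathcal H$, where $T$ and $\kappa\ge3/2$ are known. For $\delta,\varepsilon>0$, put $\ell=4.35+\log(\delta^{-1})$ and*

$$\sigma_n=\frac{100\kappa T}{n/128-\ell},\qquad\zeta_n(t)=\sqrt{\frac{2.4(\kappa-1)}{n}\Big(\frac{0.73\,T}{t}+\ell\Big)}+\sqrt{\frac{99\kappa T}{nt}},\qquad\eta_n=\frac{2\zeta_n}{1-4\zeta_n},$$

$$g_n(t)=\max\{t,\sigma_n\}\,\eta_n\big(\min\{\max\{t,\sigma_n\},\kappa^{1/2}T\}\big)+\sigma_n+\varepsilon\|G\|_{\mathtt{HS}}.$$

*The function $g_n$ is non-decreasing, and there is a nonnegative finite rank estimator $\widehat G_n$ such that, with probability at least $1-2\delta$, every unit vector $u$ satisfies*

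$$|\langle u,(G-\widehat G_n)u\rangle|\le\min\big\{g_n(\langle u,Gu\rangle),\ g_n(\langle u,\widehat G_nu\rangle)\big\}. \tag{3.1}$$

The statement is understood under the conventions of [7]: $0<\sigma_n\le\kappa^{1/2}T$, and $4.35$ is an upper bound, valid for $n\le10^{20}$, on a term of order $\log\log n$. The formula for $g_n$ plays no role in the proof below.

Let $(\lambda_i)$ and $(\widehat\lambda_i)$ be the eigenvalues of $G$ and $\widehat G_n$ in decreasing order, and put

$$g=\min\big\{g_n(\|G\|_\infty),\ g_n(\|\widehat G_n\|_\infty)\big\}.$$

**Corollary 3.1.** *On the event (3.1), and hence with probability at least $1-2\delta$, the following bounds hold for all $r\ge1$ and all $L$-Lipschitz functions $f:\mathbb R_+\to\mathbb R$:*

$$\|\Pi_r(\widehat G_n)-\Pi_r(G)\|_\infty\le\frac{2\sqrt r\,g}{\max\{\lambda_r-\lambda_{r+1},\ \widehat\lambda_r-\widehat\lambda_{r+1}\}}, \tag{3.2}$$

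$$\|f(\widehat G_n)-f(G)\|_\infty\le L\Big(g+\inf_{k\in\mathbb N}\sqrt{kg^2+\min\{\lambda_{k+1},\widehat\lambda_{k+1}\}^2}\Big)\le L\Big(g+\sqrt{g\,\mathbf{Tr}(G)}\Big). \tag{3.3}$$

*Proof.* Since $g_n$ is non-decreasing, taking the supremum over $u$ in (3.1) gives $\|G-\widehat G_n\|_\infty\le g$. Then (3.2) follows from (2.1) and (2.2). For (3.3), apply (2.3) to $(G,\widehat G_n)$ and to $(\widehat G_n,G)$, and then use (2.5) with $t=g$. □

This contains both the theoretical and the empirical bounds of [6, Corollary 3.1]. For projectors this is immediate. For Lipschitz functions, the expression under the first square root in (3.3) is at most

$$8k\,g_n(\|M\|_\infty)^2+2\,\mathbf{Tr}_{k+1}(M^2),\qquad M\in\{G,\widehat G_n\},$$

which is the expression used there. For $M=G$, its infimum over $k$ is at most $4g_n(\|G\|_\infty)\mathbf{Tr}(G)$ by (2.5), where [6] has the factor $8$.

The event (3.1) does not depend on $f$, so $f$ may be chosen from the data. In particular, (3.3) applies with $L=(a-b)^{-1}$ to the cut-off of [6], which equals $0$ on $[0,b]$, equals $1$ on $[a,\infty[$ and is affine in between.

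*Remark* 3.1. Having a single eigenvalue in (3.3) also improves the worst-case rate. Since $\lambda_{k+1}\le\mathbf{Tr}(G)/(k+1)$, the choice $k=\lfloor(\mathbf{Tr}(G)/g)^{2/3}\rfloor$ gives

$$\|f(\widehat G_n)-f(G)\|_\infty\le L\Big(g+\sqrt2\,g^{2/3}\,\mathbf{Tr}(G)^{1/3}\Big).$$

When $g$ is of order $n^{-1/2}$, this is of order $n^{-1/3}$, whereas the trace bound of [6] is of order $n^{-1/4}$. If explicit constants are not required, the estimates in [2, Section 1] give the order $n^{-1/2}\log n$.

## References

[1] Akhiezer, N. I. and Glazman, I. M. (1961). *Theory of Linear Operators in Hilbert Space*, Vol. I. Ungar, New York.

[2] Aleksandrov, A. B. and Peller, V. V. (2011). *Estimates of operator moduli of continuity*. J. Funct. Anal., 261:2741–2796. arXiv:1104.3553.

[3] Bach, V., ter Elst, A. F. M. and Rehberg, J. (2025). *The Birman–Solomyak theorem revisited: a novel elementary proof, generalisation, and applications*, preprint arXiv:2511.11058.

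[4] Birman, M. Sh. and Solomyak, M. (2003). *Double operator integrals in a Hilbert space*. Integral Equations Operator Theory, 47:131–168.

[5] Davis, C. and Kahan, W. M. (1970). *The rotation of eigenvectors by a perturbation. III*. SIAM J. Numer. Anal., 7:1–46.

[6] Giulini, I. (2017). *Robust PCA and pairs of projections in a Hilbert space*. Electron. J. Stat., 11:3903–3926.

[7] Giulini, I. (2018). *Robust dimension-free Gram operator estimates*. Bernoulli, 24(4B):3864–3923. arXiv:1511.06259.

[8] Kato, T. (1980). *Perturbation Theory for Linear Operators*. Springer-Verlag.

[9] Kittaneh, F. (1985). *On Lipschitz functions of normal operators*. Proc. Amer. Math. Soc., 94:416–418.

[10] Yu, Y., Wang, T. and Samworth, R. J. (2015). *A useful variant of the Davis–Kahan theorem for statisticians*. Biometrika, 102:315–323. arXiv:1405.0680.
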